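# NEARLY EXPONENTIAL PACKINGS OF HALF-DIMENSIONAL SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two random subspaces of dimension $n/2$ in $R^n$ typically make an angle of order $1/n$. By a theorem of Adams, linear families of matrices give only polynomially many such subspaces at a fixed angle from each other. We show that, for large $n$ and every $k\le n/2$, (1) $R^n$ contains $\exp(n^{1-o(1)})$ subspaces of dimension $k$ whose least principal angles are all at least $n^{-o(1)}$, and (2) for each $A$ there is a fixed angle, depending only on $A$, at which $\exp\{(\log n)^A\}$ such subspaces can be packed. The exponent 1 in (1) is best possible. The proof converts a program that compares two binary strings, in a memory with arbitrary initial contents, into matrices whose differences are all well conditioned.

*Key words and phrases:* Principal angle, Grassmannian packing, Radon-Hurwitz number, least singular value, catalytic computation.

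## 1. Introduction

By a *$k$-space* we mean a $k$-dimensional linear subspace. The *angle* between two $k$-spaces is the least angle between a line in one and a line in the other. Its sine is the spectral distance of Dhillon *et al.* (2008). For $0<\alpha\le\pi/2$, let $M(n,k,\alpha)$ be the largest number of $k$-spaces in $R^n$ any two of which make an angle at least $\alpha$. This is the number of open $\alpha/2$-neighborhoods of great $(k-1)$-spheres that can be packed on the unit sphere. If $k>n/2$, it equals 1. Choosing a unit vector in each space and comparing volumes, we get

$$M(n,k,\alpha)\le\{1+1/\sin(\alpha/2)\}^n\le(4/\alpha)^n. \tag{1.1}$$

Frankl and Maehara (1990) used the beta distribution to measure neighborhoods of great circles and to pack lines. Their Theorem 3.2 states that, for $\alpha<\pi/2$,

$$M(n,1,\alpha)>\{\pi(n-1)/2\}^{1/2}\cos\alpha\,(\sin\alpha)^{-(n-1)}. \tag{1.2}$$

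Its proof adds random lines for as long as possible. The same method gives exponentially many $k$-spaces when $k/n$ stays below $1/2$, at an angle which tends to zero as $k/n\to1/2$. It breaks down at $k=n/2$, where two random $k$-spaces typically make an angle of order $1/n$ (cf. Edelman (1988)).

The classical packings for $n=2k$ are algebraic. The equi-isoclinic configurations of Lemmens and Seidel (1973) and Fickus *et al.* (2024) that attain the Welch bound are optimal, but have at most $r(k)+2$ members. Here $r(k)\le2\log_2k+2$ is the Radon-Hurwitz number. More generally, one may use the graphs of matrices from a linear space whose nonzero members are nonsingular. Such a space has dimension at most $r(k)$ (Adams (1962), Adams *et al.* (1965)). Applying (1.1) to the vectors $(u,Au)$, with $u$ fixed, shows that such a packing has at most

$$(4/\alpha)^{r(k)+1}$$

members. This is polynomial in $n$ for fixed $\alpha$, and only $\exp\{O(\log^2n)\}$ even for $\alpha=1/n$.

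Thus both the random and the linear methods stop far short of (1.1) in the middle dimension. We show that (1.1) is nevertheless nearly attained.

**THEOREM 1.1.** *There is an absolute constant $C$ such that, for all sufficiently large $n$ and all $1\le k\le n/2$,*

$$M(n,k,1/\Psi_n)\ge\exp(n/\Psi_n),\qquad\Psi_n=\exp\{C(\log n)^{2/3}(\log\log n)^{1/3}\}.$$

Since $\Psi_n=n^{o(1)}$, this and (1.1) give the following.

**COROLLARY 1.1.** *Fix $0<a\le b$. Then $M(n,k,\alpha)=\exp(n^{1+o(1)})$ as $n\to\infty$, uniformly for $1\le k\le n/2$ and $n^{-b}\le\alpha\le n^{-a}$.*

The polynomial bound for linear families is also exceeded at a fixed angle.

**THEOREM 1.2.** *There is an absolute constant $C$ with the following property. For every $A\ge1$, the angle $\alpha=(2A)^{-CA}$ satisfies*

$$M(n,k,\alpha)\ge\exp\{(\log n)^A\}$$

*for all $n\ge n_0(A)$ and all $1\le k\le n/2$.*

*Remark.* These theorems are of interest when $k/n$ is close to $1/2$. A closely related problem occurs in space-time coding, where one wants matrices whose differences have a large least singular value (Tavildar and Viswanath (2006)). The division algebra codes of Elia *et al.* (2006) are optimal in the exponent when the dimension is fixed and the separation tends to zero. They control the least singular value through the determinant, which loses a factor at least exponential in the degree of the algebra. For $k=n/2$, we know of no earlier packing of superpolynomial size at a fixed angle, or of more than quasi-polynomial size at an angle $n^{-O(1)}$.

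The proof rests on one observation. Suppose that each difference $L_x-L_y$ of a family of matrices has only a few small singular values. A random perturbation moves these away from zero, provided that a certain trace involving the inverse of $L_x-L_y$ is not small (Section 3). This trace is essentially odd under the exchange of $x$ and $y$. In a continuous family of dimension at least two it would have to vanish somewhere, but on a finite ordered set it can record whether $x<y$. In Section 4 we show how such a trace can be computed by a program, and in Section 5 we give a short program. The theorems are deduced in Section 6.

Throughout, $c$ and $C$ denote positive absolute constants, $[q]=\{1,\dots,q\}$, and $\mathbf 1(\cdot)$ is an indicator. The norm of a matrix is its operator norm, and $\tau$ is its trace divided by its order.

## 2. Separated families of matrices

Call a family of real $m\times m$ matrices *$\delta$-separated* if each has norm at most 1, and any two members $A,B$ satisfy $|(A-B)v|\ge\delta|v|$ for all $v$.

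**LEMMA 2.1.** *If there is a $\delta$-separated family of $N$ matrices of order $m=\lfloor n/2\rfloor$, where $0<\delta\le1$, then $M(n,k,\delta/2)\ge N$ for all $1\le k\le n/2$.*

PROOF. The map $(u,v)\mapsto v-Bu$ has norm at most $\sqrt2$ and vanishes on the graph of $B$. At $w=(u,Au)$ its value has length at least $\delta|u|\ge\delta|w|/\sqrt2$. So $w$ is at distance at least $\delta|w|/2$ from the graph of $B$. Now choose a $k$-space in each graph. □

**LEMMA 2.2.** *Let $X$ and $\Sigma$ be finite sets with $|X|\ge2$ and $|\Sigma|\ge6q\log|X|$. There are maps $\phi_s:X\to[q]$ $(s\in\Sigma)$ such that, for any $x\ne y$, we have $\phi_s(x)=\phi_s(y)$ for fewer than $2|\Sigma|/q$ values of $s$.*

PROOF. Choose all values independently and uniformly. By Chernoff's inequality, a given pair fails with probability at most $\exp(-|\Sigma|/3q)\le|X|^{-2}$. □

We call such a family a *hash* with *seeds* $s\in\Sigma$. The next lemma is the usual combination of a spherical code with anticommuting matrices (e.g., Chao *et al.* (2017)).

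**LEMMA 2.3.** *For $q\ge2$ there are real symmetric matrices $\mu_1,\dots,\mu_q$, of norm 1 and of a common order $w\le q^C$, such that $(\mu_i-\mu_j)^2$ is a scalar in $[1,4]$ whenever $i\ne j$.*

PROOF. By (1.2) with $\alpha=\pi/3$, there are $q$ unit vectors in $R^\ell$, $\ell\le C\log q$, whose mutual distances lie in $[1,2]$. The matrices

$$\gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(\ell-i)}\qquad(i\in[\ell])$$

satisfy $(\sum v_i\gamma_i)^2=|v|^2I$. Apply $v\mapsto\sum v_i\gamma_i$ to the $q$ vectors. □

## 3. Removing a few small singular values

We use three standard facts (e.g., Vershynin (2018), Chapters 4, 6 and 7).

(a) An $m\times m$ matrix of independent standard normal variables has norm greater than $2\sqrt m+s$ with probability at most $2\exp(-cs^2)$.

(b) The unit sphere of an $r$-space has a subset of at most $9^r$ points on which every quadratic form attains at least half of its maximum absolute value on the sphere.

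(c) (Hanson-Wright inequality) If $z$ is a standard normal vector and $B$ is a matrix with Hilbert-Schmidt norm $\|B\|_{HS}$, then

$$\Pr(|z^TBz-\operatorname{tr}B|>s)\le2\exp\{-c\min(s^2/\|B\|_{HS}^2,\ s/\|B\|)\}.$$

**THEOREM 3.1.** *There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$, $\beta=K^{-13}$ and $|X|=N\ge2$. Let $R$ and $L_x$ $(x\in X)$ be real $p\times p$ matrices of norm at most 1. Suppose that for any $x\ne y$ there is an invertible real matrix $\tilde L$ such that*

$$\operatorname{rank}(L_x-L_y-\tilde L)\le\beta p,\qquad\|\tilde L^{-1}\|\le K,\qquad|\tau(R\tilde L^{-1})|\ge1/K.$$

*Then, for every $m\ge\beta^{-1}\max(p,\log N)$, there is a $K^{-10}$-separated family of $N$ matrices of order $m$.*

PROOF. Let $H_x$ and $\hat R$ be the direct sums of $\lfloor m/2p\rfloor$ copies of

$$\begin{pmatrix}0&L_x\\-L_x^T&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&R\\0&0\end{pmatrix},$$

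respectively, completed to order $m$ by a zero block. Fix $x\ne y$ and put $H=H_x-H_y$. This matrix is skew-symmetric. Form $\tilde H$ from $\tilde L$ in the same way, but complete it by an identity block. Then

$$\operatorname{rank}(H-\tilde H)\le3\beta m,\qquad\|\tilde H^{-1}\|\le K,\qquad|\tau(\hat R\tilde H^{-1})|\ge(1-2\beta)/2K.$$

Let $P$ be the spectral projection of $H^TH$ for the interval $[0,K^{-2})$, and let $Q=I-P$. Both commute with $H$. The range of $P$ meets the kernel of $H-\tilde H$ only in 0, so $\operatorname{rank}P\le3\beta m$.

Let $G$ be the inverse of $H$ on the range of $Q$, and zero on the range of $P$. Then $G$ is skew-symmetric and $\|G\|\le K$. The matrix

$$\tilde H^{-1}-G=\tilde H^{-1}\{P+(H-\tilde H)G\}$$

has rank at most $6\beta m$ and norm at most $2K$. Hence, for large $K$, the number $\kappa:=\tau(\hat RG)$ satisfies

$$|\kappa|\ge(1-2\beta)/2K-12\beta K\ge1/3K. \tag{3.1}$$

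Now take independent $m\times m$ matrices $Z_x$ $(x\in X)$, with independent normal entries of mean zero and variance $1/2m$. Put

$$V_x=Z_x\hat R+Z_x^T,\qquad V=V_x-V_y.$$

We claim that, with positive probability, $\|V_x\|\le4$ for all $x$, and

$$|\langle v,Vv\rangle|\le K^{-6},\qquad|\langle v,VGVv\rangle-\kappa|\le K^{-2} \tag{3.2}$$

for all pairs $x\ne y$ and all unit vectors $v$ in the range of the corresponding $P$.

Fix the pair and $v$. We have $V=Z\hat R+Z^T$, where the entries of $\sqrt m\,Z$ form a standard normal vector $z$. For any fixed matrix $B$,

$$\mathbf E(ZBZ^T)=\mathbf E(Z^TBZ)=\tau(B)I,\qquad\mathbf E(ZBZ)=\mathbf E(Z^TBZ^T)=B^T/m.$$

Since $\tau(G)=0$, it follows that

$$\mathbf E(VGV)=\kappa I+\{(\hat RG)^T\hat R+G^T\}/m,$$

and the last term has norm at most $2K/m\le2K^{-12}$.

The linear maps $z\mapsto Vv$ and $z\mapsto V^Tv$ have norm at most $2/\sqrt m$. So $\langle v,Vv\rangle$ is normal with mean zero and variance at most $4/m$. Also, $\langle v,VGVv\rangle$ is a quadratic form in $z$ given by a matrix of rank at most $m$ and norm at most $4K/m$. By (c) and the normal tail bound, (3.2) holds for this $v$, with both right sides halved, except with probability $4\exp(-cK^{-12}m)$. By (a) and (b), our claim fails with probability at most

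$$2N\exp(-cm)+4N^2\,9^{3\beta m}\exp(-cK^{-12}m).$$

This is less than 1 for large $K$, because $\log N\le\beta m$ and $K^{-12}m\ge K$. Fix matrices $V_x$ as claimed.

Put $t=K^{-4}$ and $D=H+tV$. Since $\|V\|\le8$, the operator $QDQ$ has an inverse $G'$ on the range of $Q$, with

$$\|G'\|\le2K,\qquad\|G'-G\|\le16K^{-2}.$$

Its Schur complement, acting on the range of $P$, is

$$S=PHP+tPVP-t^2PVG'VP.$$

For a unit vector $v$ in this range, $\langle v,Hv\rangle=0$, and (3.2) gives

$$|\langle v,Sv\rangle+t^2\kappa|\le tK^{-6}+t^2K^{-2}+64\cdot16\,t^2K^{-2}=1026\,t^2K^{-2}.$$

By (3.1), $|\langle v,Sv\rangle|\ge t^2/4K$ for large $K$. Hence $\|S^{-1}\|\le4K^9$. In the factorization

$$D=\begin{pmatrix}I&tPVG'\\0&I\end{pmatrix}\begin{pmatrix}S&0\\0&QDQ\end{pmatrix}\begin{pmatrix}I&0\\tG'VP&I\end{pmatrix},$$

the outer factors have inverses of norm at most 2. Therefore $\|D^{-1}\|\le16K^9$, and the matrices $(H_x+tV_x)/2$ form a $K^{-10}$-separated family. □

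## 4. Matrices from programs

Let $X$ be a set of $N\ge2$ inputs, and let $\Omega$ be a finite set, to be thought of as the states of a memory. A *step* consists of an identification $\Omega=\Omega'\times Z$, where $Z$ is a vector space over the field of two elements and $|\Omega'|\ge\log N$, together with maps $F_x:\Omega'\to Z$ $(x\in X)$. The permutations

$$U_x:(\omega',z)\mapsto(\omega',z+F_x(\omega'))$$

are commuting involutions. On the pair $(x,y)$, the step performs $U_xU_y$. A *program of length $T$* is a product

$$W=R_TS_TR_{T-1}\cdots R_1S_1R_0,$$

where the $S_t=U_{t,x}U_{t,y}$ are steps and the $R_t$ are permutations independent of $x$ and $y$. We identify permutations with their matrices.

A program is symmetric in $x$ and $y$, so it cannot say which input is larger. It can, however, say whether a guess is correct. We call $W$ a *comparison program* if there are an involution $J$ of $\Omega$ without fixed points, and maps $\rho_x:\Omega\to[4]$ $(x\in X)$, with the following property. For any $x\ne y$ there is a sign $\varepsilon=\pm1$ such that, writing $\rho=\rho_x-\rho_y$,

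(i) $\rho(\omega)\ne0$ for at least half of the points $\omega$;

(ii) apart from at most $|\Omega|/50$ exceptional points, $W\omega=\omega$ if $\varepsilon\rho(\omega)>0$, and $W\omega=J\omega$ if $\varepsilon\rho(\omega)<0$.

**THEOREM 4.1.** *Suppose there is a comparison program of length $T\ge1$ on $\Omega$ for $N$ inputs. Then, for every $m\ge(2T)^C|\Omega|$, there is a $(2T)^{-C}$-separated family of $N$ matrices of order $m$.*

*Remark.* Reading the result of a computation from a normalized trace goes back to Knill and Laflamme (1998). Encoding a computation in the inverse of a matrix appears in Harrow *et al.* (2009). The additional difficulty here is that every entry of the matrix must have the form $f(x)-f(y)$, so that no constant entries are available.

PROOF. Let $K=K_1T^2$, where $K_1\ge\max(K_0,1400)$ is a fixed integer. Put $\beta=K^{-13}$, $q=2K^{13}$ and $\theta=1/(100T)$. Take $\mu_1,\dots,\mu_q$, of order $w$, from Lemma 2.3, and consider the complex space

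$$\mathcal H=\mathbf C^{\Omega\times[6q]}\otimes\mathbf C^w.$$

Permutations of $\Omega$ act on $\mathcal H$ in the obvious way, and functions on $\Omega$ act by multiplication.

Let $\Omega=\Omega_t'\times Z_t$ be the identification in step $t$, and put $\Omega_0'=\Omega$. For $0\le t\le T$, take a hash $X\to[q]$ with seeds in $\Omega_t'\times[6q]$. Let $\sigma_{t,x}$ act on $\mathbf C^w$ as $\mu_{\phi_s(x)}$ at every point of $\Omega\times[6q]$ lying over the seed $s$. Define $L_x$ on $\mathcal H^{T+1}$ by

$$\begin{aligned}(L_xv)_0&=(\rho_x+i\sigma_{0,x})v_0,\\(L_xv)_t&=(\theta\sigma_{t,x}+iU_{t,x})v_t-(\theta\sigma_{t,x}-iU_{t,x})R_{t-1}v_{t-1}\qquad(1\le t\le T).\end{aligned}$$

Then $\|L_x\|\le7$.

Fix $x\ne y$. The operator $\sigma_{t,x}-\sigma_{t,y}$ vanishes over less than a proportion $2/q=\beta$ of the seeds. Replace it by the identity over these seeds, and call the result $\sigma_t$. Then $\sigma_t$ is Hermitian, and $\sigma_t^2$ is a scalar in $[1,4]$ over each seed. Moreover, $\sigma_0$ commutes with $\rho$, and for $t\ge1$, $\sigma_t$ commutes with $U_{t,x}$ and $U_{t,y}$. Put

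$$\Delta_t=U_{t,x}-U_{t,y},\qquad E_0=\rho+i\sigma_0,\qquad E_t=\theta\sigma_t+i\Delta_t,$$

and define $\tilde L$ by

$$(\tilde Lv)_0=E_0v_0,\qquad(\tilde Lv)_t=E_tv_t-E_t^*R_{t-1}v_{t-1}.$$

Each block row of $L_x-L_y-\tilde L$ has its range over the exceptional seeds for that row. Hence this matrix has rank at most $\beta$ times its order.

The operators $E_t$ are normal, with $\|E_0^{-1}\|\le1$ and $\|E_t^{-1}\|\le1/\theta$. So $G_t=E_t^{-1}E_t^*$ is unitary. Note that $\Delta_t^2=2I-2S_t$. On the eigenspace $S_t=1$ we have $G_t=I$. On the eigenspace $S_t=-1$ we have $G_t+I=2\theta\sigma_tE_t^{-1}$, which has norm at most $2\theta$ there. Thus

$$\|G_t-S_t\|\le2\theta. \tag{4.1}$$

The equation $\tilde Lv=f$ is solved by

$$v_0=E_0^{-1}f_0,\qquad v_t=G_tR_{t-1}v_{t-1}+E_t^{-1}f_t.$$

Every block of $\tilde L^{-1}$ therefore has norm at most $1/\theta$, and $\|\tilde L^{-1}\|\le(T+1)/\theta\le200T^2$. By (4.1), the block $Y$ of $\tilde L^{-1}$ in position $(T,0)$ satisfies

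$$\|R_TY-WE_0^{-1}\|\le2T\theta=1/50. \tag{4.2}$$

Let $R$ have the block $\frac12(I-J)R_T$ in position $(0,T)$, and zeros elsewhere. Then $\|R\|\le1$ and

$$\tau(R\tilde L^{-1})=(T+1)^{-1}\,\tau\{\tfrac12(I-J)R_TY\}.$$

We have $E_0^{-1}=(\rho-i\sigma_0)/(\rho^2+\sigma_0^2)$. Hence the real part of $\varepsilon\tau\{\frac12(I-J)WE_0^{-1}\}$ is the average over $\Omega\times[6q]$ of

$$\tfrac12\{\mathbf 1(W\omega=\omega)-\mathbf 1(W\omega=J\omega)\}\,\frac{\varepsilon\rho}{\rho^2+\sigma_0^2}.$$

Where $\rho\ne0$, the last fraction has absolute value between $1/5$ and $1/2$. By (i) and (ii), the average is at least

$$(1/2-1/50)/10-1/200>2/50.$$

Together with (4.2), this gives $|\operatorname{Re}\tau(R\tilde L^{-1})|\ge1/\{50(T+1)\}$.

Divide $L_x$ and $\tilde L$ by 7, and regard all the matrices as real matrices of twice the order. This preserves norms and relative ranks, and replaces $\tau$ by its real part. The hypotheses of Theorem 3.1 now hold with $p=12(T+1)qw|\Omega|$. Since $K$, $q$ and $w$ are at most $(2T)^C$, and $\log N\le|\Omega|$, the theorem follows. □

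## 5. A comparison program

The program below finds the first position at which two strings differ. It does so by hashing their prefixes, as is usual in communication complexity (e.g., Miltersen *et al.* (1998)).

No register may be assumed to start at zero. This is the setting of catalytic computation (Buhrman *et al.* (2014); see Pyne *et al.* (2025) for two-party protocols). We borrow two devices from that subject: the four-step multiplication of Ben-Or and Cleve (1992), and the interpolation along a line of Cook and Mertz (2024). To keep $\Omega$ small, the registers that will hold the later digits of the position also serve as seeds for finding the earlier digits.

**THEOREM 5.1.** *Let $b\ge2$ and $d,h,\ell,B\ge1$ be integers, and put*

$$g=2hd+1,\qquad\Lambda=(2g+1)^d,\qquad q=100b\Lambda.$$

*Let $F$ be a finite field of characteristic 2 with more than $g$ elements. Suppose that $F^\ell$ contains distinct points $e(1),\dots,e(b)$ on which every $F$-valued function agrees with a polynomial of degree at most $h$. Then there is a comparison program for $N=2^{b^d}$ inputs with*

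$$T\le4\Lambda\lceil bq^4/B\rceil,\qquad|\Omega|=6bq\,|F|^{\ell d+B+1}.$$

PROOF. Let $X_j$ be the set of binary strings of length $b^{d-j}$, and let $X=X_0$. A string $\xi\in X_{j-1}$ consists of $b$ consecutive blocks $\xi_1,\dots,\xi_b\in X_j$. Repeated subdivision defines the blocks $x_{p_1\cdots p_j}$ of $x\in X$. For $0\le a\le b$, let $\xi^{(a)}$ be $\xi$ with all blocks after the $a$-th replaced by zeros.

For $x\ne y$, put $x[0]=x$ and $y[0]=y$. Let $a_j$ be the first index at which the blocks of $x[j-1]$ and $y[j-1]$ differ, and let $x[j]$ and $y[j]$ be those blocks. Then $x[d]$ and $y[d]$ are distinct bits. Put $\varepsilon=x[d]-y[d]=\pm1$.

A point of $\Omega$ is a list of registers

$$u_1,\dots,u_d\in F^\ell,\qquad u_{d+1}\in[6bq],\qquad r\in F^B,\qquad o\in F.$$

Each step will change just one of $u_1,\dots,u_d,r,o$. Since $|F|^\ell\ge b$, the remaining registers take at least $b^d\ge\log N$ values, as required. Let $J$ add 1 to $o$. Write $u_{<j}=(u_1,\dots,u_{j-1})$ and $u_{>j}=(u_{j+1},\dots,u_{d+1})$.

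*(1) The hashes.* The list $u_{>j}$ takes at least $6qb^{d-j+1}$ values. So, for $j\in[d]$, Lemma 2.2 gives a hash $\phi_j:X_{j-1}\to[q]$ with seed $u_{>j}$. We omit seeds from the notation.

Let $\chi_1:X\to[4]$ be a hash with seed $u_{>1}$. Put $\chi_j=\phi_j$ for $2\le j\le d$, and $\chi_{d+1}(\xi)=\xi+1$ for a bit $\xi$. Define

$$\rho_x=\chi_1(x),\qquad D_j=\chi_j(x[j-1])-\chi_j(y[j-1]).$$

Then $D_1=\rho$ and $D_{d+1}=\varepsilon$. Condition (i) holds by Lemma 2.2. The program will count, modulo 2, the sign changes in $D_1,\dots,D_{d+1}$.

Fix $j\in[d]$. For $\xi\in X_{j-1}$ and $a\in[b]$, put

$$\kappa_a(\xi)=\big(\phi_j(\xi^{(a-1)}),\ \phi_j(\xi^{(a)}),\ \chi_j(\xi),\ \chi_{j+1}(\xi_a)\big)\in[q]^4.$$

For $\kappa,\kappa'\in[q]^4$, define the following elements of $F$:

$$\begin{aligned}\vartheta(\kappa,\kappa')&=\mathbf 1(\kappa_1=\kappa_1',\ \kappa_2\ne\kappa_2'),\\\vartheta^*(\kappa,\kappa')&=\vartheta(\kappa,\kappa')\,\mathbf 1\{(\kappa_3-\kappa_3')(\kappa_4-\kappa_4')<0\}.\end{aligned}$$

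Finally, put

$$\Theta_j(\xi,\zeta)=\sum_a\vartheta(\kappa_a(\xi),\kappa_a(\zeta))\,e(a),\qquad\Theta_j^*(\xi,\zeta)=\sum_a\vartheta^*(\kappa_a(\xi),\kappa_a(\zeta)).$$

These depend on the registers only through $u_{>j}$.

For $\xi=x[j-1]$ and $\zeta=y[j-1]$, we have $\xi^{(a)}\ne\zeta^{(a)}$ exactly when $a\ge a_j$. The hash $\phi_j$ distinguishes all these unequal pairs, except for a proportion at most $\eta:=2b/q$ of the seeds. When it does, only the term $a=a_j$ survives, and

$$\Theta_j(x[j-1],y[j-1])=e(a_j),\qquad\Theta_j^*(x[j-1],y[j-1])=\mathbf 1(D_jD_{j+1}<0). \tag{5.1}$$

*(2) A polynomial formula.* Let $\Theta$ be a symmetric function of two variables in a finite ordered set, which vanishes on the diagonal and has values in an $F$-vector space. Then

$$\Theta(\kappa,\kappa')=\sum_i\{f_i(\kappa)+f_i(\kappa')\}\{v_i(\kappa)+v_i(\kappa')\},$$

where $f_i(\kappa)=\mathbf 1(\kappa=i)$ and $v_i(\kappa)=\mathbf 1(\kappa>i)\Theta(i,\kappa)$. Indeed, if $\kappa<\kappa'$, only $i=\kappa$ contributes, and if $\kappa=\kappa'$, every term is zero.

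Applying this to each summand of $\Theta_j$, we obtain

$$\Theta_j(\xi,\zeta)=\sum_{\nu=1}^{bq^4}\{f_\nu(\xi)+f_\nu(\zeta)\}\{v_\nu(\xi)+v_\nu(\zeta)\},$$

where $f_\nu$ is $F$-valued and $v_\nu$ is $F^\ell$-valued. Both may depend on $u_{>j}$.

Choose polynomials $P_a$ of degree at most $h$ with $P_a(e(a'))=\mathbf 1(a=a')$. Put

$$f_{\nu,x}(u_{<j})=\sum_{p\in[b]^{j-1}}f_\nu(x_{p_1\cdots p_{j-1}})\prod_{i<j}P_{p_i}(u_i),$$

and define $v_{\nu,x}$ in the same way. For each fixed $u_{>j}$,

$$\Gamma_j(u_{<j})=\sum_\nu(f_{\nu,x}+f_{\nu,y})(v_{\nu,x}+v_{\nu,y})$$

is a polynomial of degree at most $2h(j-1)<g$. At the point $\bar e=(e(a_1),\dots,e(a_{j-1}))$, its value is $\Theta_j(x[j-1],y[j-1])$.

Choose distinct nonzero $\lambda_1,\dots,\lambda_g\in F$. By Lagrange interpolation, there are $c_1,\dots,c_g\in F$ such that $\sum c_iP(\lambda_i)=P(0)$ for every polynomial $P$ of degree less than $g$. Hence, whatever the contents of $u_{<j}$,

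$$\sum_{i=1}^gc_i\,\Gamma_j(\lambda_iu_{<j}+\bar e)=\Theta_j(x[j-1],y[j-1]). \tag{5.2}$$

In the same way $\Theta_j^*$ gives an $F$-valued polynomial $\Gamma_j^*$ satisfying the corresponding identity.

*(3) Adding the polynomial to a register.* Divide the indices $\nu$ into groups of at most $B$. Within a group, assign a different coordinate $r_\nu$ of $r$ to each index. Perform the following two steps, and then perform them again:

- add $f_{\nu,x}+f_{\nu,y}$ to $r_\nu$, for all $\nu$ in the group;
- add $c_i\sum_\nu r_\nu(v_{\nu,x}+v_{\nu,y})$ to $u_j$, the sum being over the group.

These are steps in the sense of Section 4, because the quantity added does not depend on the register being changed. In characteristic 2, the four steps restore $r$, and the terms containing its initial value cancel. Treating all the groups, we add $c_i\Gamma_j(u_{<j})$ to $u_j$, and change nothing else, in

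$$T_0=4\lceil bq^4/B\rceil$$

steps. Likewise we can add $c_i\Gamma_j^*(u_{<j})$ to $o$ in $T_0$ steps.

*(4) The recursion.* Define programs $\Pi_1,\dots,\Pi_d$ as follows. For $i=1,\dots,g$ in turn, $\Pi_j$

- multiplies $u_{<j}$ by $\lambda_i$;
- runs $\Pi_1,\dots,\Pi_{j-1}$;
- adds $c_i\Gamma_j(u_{<j})$ to $u_j$;
- runs $\Pi_1,\dots,\Pi_{j-1}$ again;
- divides $u_{<j}$ by $\lambda_i$.

Define $\Pi_j^*$ in the same way, except that the third operation adds $c_i\Gamma_j^*(u_{<j})$ to $o$. Our program is $W=\Pi_d^*\cdots\Pi_1^*$.

Both $\Pi_j$ and $\Pi_j^*$ have length $T_j=g(T_0+2\sum_{1\le i<j}T_i)$. By induction,

$$T_0+2\sum_{i=1}^jT_i=(2g+1)^jT_0.$$

So $W$ has length at most $\Lambda T_0$.

*(5) The errors.* Fix $x\ne y$. Let $I_j$ be the permutation that adds $e(a_j)$ to $u_j$, and let $I_j^*$ add $\mathbf 1(D_jD_{j+1}<0)$ to $o$. Define the distance between two permutations to be the proportion of points at which they differ. The distance between two products is at most the sum of the distances between corresponding factors.

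Suppose that, inside $\Pi_j$, every call of $\Pi_i$ $(i<j)$ is replaced by $I_i$. By (5.2), the resulting permutation adds $\Theta_j(x[j-1],y[j-1])$ to $u_j$ and changes nothing else. By (5.1), it is within distance $\eta$ of $I_j$. The same reasoning applies to $\Pi_j^*$ and $I_j^*$.

Each earlier program is called $2g$ times. So the distances from $\Pi_j$ to $I_j$, and from $\Pi_j^*$ to $I_j^*$, are at most

$$\eta_j:=\eta+2g\sum_{i<j}\eta_i=(2g+1)^{j-1}\eta.$$

Consequently $W$ is within distance $\sum\eta_j\le\Lambda\eta/2$ of $I_d^*\cdots I_1^*$.

The points at which one of $D_2,\dots,D_d$ vanishes form a proportion at most $2d/q\le\Lambda\eta/2$. At any other point with $D_1\ne0$, the number of sign changes in $D_1,\dots,D_{d+1}$ is odd exactly when $\varepsilon\rho<0$. There $I_d^*\cdots I_1^*$ acts as $J$ if $\varepsilon\rho<0$, and as the identity if $\varepsilon\rho>0$. Since $\Lambda\eta=1/50$, condition (ii) holds. □

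## 6. The packings

Put $m=\lfloor n/2\rfloor$. By Lemma 2.1, it suffices to find separated families of order $m$.

PROOF OF THEOREM 1.1. Let $d\ge2$ and $s\ge d^d$ be integers. In Theorem 5.1 take

$$\ell=d,\qquad b=s^d,\qquad h=ds,\qquad B=1.$$

Let $F$ be the smallest field of characteristic 2 with more than $g=2d^2s+1$ elements. Then

$$|F|\le6d^2s\le s^{1+5/d}.$$

For the points $e(a)$, take the $d$-th Cartesian power of an $s$-element subset of $F$. Every function on this grid is a polynomial of degree at most $d(s-1)$.

The numbers $\Lambda$, $q$ and $T$ are at most $s^{Cd}$, and $|\Omega|\le s^{d^2+Cd}$. By Theorem 4.1, there is an absolute constant $C_1$ such that, whenever $m\ge s^{d^2+C_1d}$, there is an $s^{-C_1d}$-separated family of $2^{s^{d^2}}$ matrices of order $m$.

Now choose

$$d=\lfloor(\log m/\log\log m)^{1/3}\rfloor,\qquad s=\lfloor m^{1/(d^2+C_1d)}\rfloor.$$

As $m\to\infty$, we have $\log s\sim d^{-2}\log m$, while $d^3\log d\le\frac13\log m$. Hence $s\ge d^d$ for large $m$. Moreover,

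$$s^{C_1d}\le m^{C_1/d},\qquad s^{d^2}\ge2^{-d^2}m^{1-C_1/d}.$$

Both $d^2$ and $(\log m)/d$ are $O\{(\log n)^{2/3}(\log\log n)^{1/3}\}$. The theorem follows. □

PROOF OF THEOREM 1.2. Let $d=\lfloor5A\rfloor+1$. In Theorem 5.1 take $\ell=b$, $h=1$ and $B=bq^4$, and let the $e(a)$ be the standard basis of $F^b$. The field $F$ may be chosen to depend only on $d$. Then

$$T\le4(4d+3)^d,$$

which does not depend on $b$, and $q=100(4d+3)^db$. Hence $(2T)^C|\Omega|\le\exp(C_db^5)$, where $C_d$ depends only on $d$.

For large $m$, take $b=\lfloor(\log m/C_d)^{1/5}\rfloor$. Theorem 4.1 gives a $\{8(4d+3)^d\}^{-C}$-separated family of $2^{b^d}$ matrices of order $m$. Since $d/5>A$, we have $b^d\log2\ge(\log n)^A$ for large $n$. Since $d\le6A$, the resulting angle is at least $(2A)^{-CA}$, with a larger absolute constant $C$. □

A real separated family is also separated over the complex field. So both lower bounds hold for complex $k$-spaces in complex $n$-space as well.

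The construction also gives rotations that move *every* spherical cap of a given radius into many disjoint positions.

**COROLLARY 6.1.** *For all sufficiently large even $n$, there are at least $\exp(n/\Psi_n)$ rotations $O_x$ of $R^n$ such that*

$$|O_xv-O_yv|\ge1/\Psi_n\qquad\text{for all }x\ne y\text{ and all unit vectors }v.$$

PROOF. Let $\{A_x\}$ be the $\delta$-separated family of order $n/2$ from the proof of Theorem 1.1, where $\delta\ge1/\Psi_n$. Put

$$S_x=\begin{pmatrix}0&A_x\\-A_x^T&0\end{pmatrix},\qquad O_x=(I-S_x)(I+S_x)^{-1}.$$

Then $O_x$ is a rotation, and

$$O_x-O_y=2(I+S_x)^{-1}(S_y-S_x)(I+S_y)^{-1}.$$

Since $\|I+S_x\|\le\sqrt2$, the least singular value of this difference is at least $\delta$. □

For odd $n$ there are not even two such rotations, since $O_x^{-1}O_y$ fixes a line.

*Remark.* Theorem 1.1 determines $\log M$ only up to a factor $n^{o(1)}$, and its angle tends to zero. For a small fixed $\alpha$, the growth of $M(2k,k,\alpha)$ lies between the quasi-polynomial bound of Theorem 1.2 and the exponential bound (1.1). We do not know whether it is exponential.
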